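# A Short Analysis of a Full-Newton Step Interior-Point Method for Weighted Quadratic Programming, with a Corrected Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained analysis of the full-Newton step method of Rao, Su and Kheirfam for convex quadratic programming, keeping their algorithm and parameters. It consists of a closed formula for the step and one induction. Let $\mu$ be the smallest complementarity product at the strictly feasible starting point. For $\mu\ge 3-2\sqrt2\approx0.172$, we obtain their iteration bound in a slightly stronger form. For every smaller $\mu$, we show that their bound fails on some instances, and we prove a corrected bound with an optimal extra factor inside the logarithm.

**Keywords:** convex quadratic programming; interior-point methods; full-Newton step; weighted path; iteration bound

## 1. Introduction

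Among the interior-point methods (IPMs) that grew out of Karmarkar's work [1], those with full Newton steps, treated at length by Roos et al. [2], are the easiest to state. Darvay [3] obtained a new direction for linear optimization by taking square roots in the centering equation before linearizing it. This device is called an algebraic equivalent transformation (AET). Achache [4] carried it over to convex quadratic programming (CQP).

Weighted complementarity problems are due to Potra [5]. Full-Newton step methods for them were studied by Asadi et al. [6] and, with the square-root AET, by Kheirfam [7]. Boudjellal and Benterki [8] solved CQP with a variable weight vector, and Rao, Su and Kheirfam [9] combined that approach with the square-root AET. The main result of [9], its Theorem 1, is an explicit iteration bound. The analysis there has five lemmas, followed by a numerical check of an inequality with nested radicals.

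Here we replace that analysis by two short lemmas. The first writes the new iterate in a form from which positivity can be read off, so no continuity argument over step lengths is needed. The second measures the error in the products $xs$ instead of their square roots. The Newton step and the parameter update are then handled by one estimate.

The theorem of [9] cannot be proved exactly as printed. Its proof replaces a square root by an approximation, and the resulting bound can fail when $\min_i x_i^0s_i^0<3-2\sqrt2$. Our Theorem 1 covers every admissible input. It gives the bound of [9] when $\min_i x_i^0s_i^0\ge3-2\sqrt2$, and it supplies a necessary correction otherwise.

Several ingredients are known. The product identity and the norm inequality in Lemma 1 come from Darvay's analysis [3]; they are (11) and (9) in [9]. For a uniform target, the factored form in that lemma appears in Permenter's log-domain method [10, Lemma 3.3]. Induction on the Euclidean error in $xs$ is the classical short-step argument of Kojima et al. [11] and Monteiro and Adler [12]; see Ma et al. [13] for a recent short version. Viewing an IPM as following a sequence of targets is the approach of Jansen et al. [14]. Our contribution is to combine these ideas into a short proof for this algorithm, and to find the sharp correction.

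Sections 2 and 3 describe the problem, the algorithm and the claimed bound. Sections 4 and 5 contain the proof. Section 6 shows that the correction is needed, and Section 7 concludes.

## 2. CQP and Its Weighted Central Path

Products, quotients, square roots and inequalities of vectors are componentwise. The norm is Euclidean, and $e$ is the all-ones vector.

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. The problem is
$$\min\ \{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}.$$
Its strictly feasible primal-dual points form the set
$$\mathcal F^0=\{(x,y,s):\ Ax=b,\ A^Ty+s-Qx=c,\ x>0,\ s>0\}.$$
The duality gap at such a point is $x^Ts$.

Fix $(x^0,y^0,s^0)\in\mathcal F^0$, write $cc=x^0s^0$ as in [9], and fix a weight vector $w^0\ge cc$. Put
$$\mu=\min cc,\qquad W=\|w^0\|,\qquad t_0=\frac{(x^0)^Ts^0}{n},\qquad \gamma=\frac{\mu}{t_0}.$$
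The parameters of [9] are
$$\theta=\frac{\mu}{4(\mu+W)},\qquad \tau=\sqrt{\frac\gamma2}. \tag{1}$$

Each iteration multiplies both the barrier parameter and the weight by $1-\theta$. With $\rho_k=(1-\theta)^k$, their values after $k$ iterations are $t_k=\rho_kt_0$ and $w^k=\rho_kw^0$. The corresponding point of the weighted path is specified by $xs=u^k$, where the target, called $w(t)$ in [9], is
$$u^k=(1-\rho_k)w^k+\rho_k\,cc=\rho_k\big(cc+(1-\rho_k)w^0\big). \tag{2}$$
Since $\mu e\le cc\le w^0$, we have
$$\rho_k\mu e\le u^k\le2w^k. \tag{3}$$

## 3. Search Direction and Algorithm

Given $(x,y,s)\in\mathcal F^0$ and a target $u>0$, linearizing $\sqrt{xs}=\sqrt u$ leads to
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s-Q\Delta x=0,\qquad s\Delta x+x\Delta s=2\sqrt{xs}\,\big(\sqrt u-\sqrt{xs}\big). \tag{4}$$
The full step is $(x^+,y^+,s^+)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.

> **Algorithm** (from [9]). For $k=0,1,2,\dots$:
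>
> 1. Stop if $E_k:=\max\{\|\sqrt{w^k}-\sqrt{x^ks^k}\|,\ \|w^k\|\}\le\varepsilon$.
> 2. Otherwise, obtain $(x^{k+1},y^{k+1},s^{k+1})$ from $(x^k,y^k,s^k)$ by the full step with target $u^{k+1}$.

The output is called an $\varepsilon$-approximate solution. Proximity to the path is measured by $\delta(x,s;t_k)=\|\sqrt{u^k}-\sqrt{xs}\|/\sqrt{t_k}$, so that
$$\delta(x,s;t_k)\le\tau\iff\|\sqrt{u^k}-\sqrt{xs}\|^2\le\tfrac12\rho_k\mu. \tag{5}$$

Theorem 1 of [9] asserts that the number of iterations is at most
$$N=\left\lceil\frac{8(\mu+W)}{\mu}\log\frac{\max\{\sqrt{\mu/2}+R,\ W\}}{\varepsilon}\right\rceil,\qquad R=\left\|\frac{cc-w^0}{2\sqrt{w^0}+e}\right\|. \tag{6}$$
We read the weight in that theorem as the initial weight, because $\theta$ is a fixed input. The denominator in $R$ also appears in [9] as $2\sqrt{w^0+e}$; everything below holds for both versions. A negative iteration bound is read as zero.

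## 4. Analysis of the Algorithm

We begin with the formula for one step.

**Lemma 1.** *Let $(x,y,s)\in\mathcal F^0$ and $u>0$. Then (4) has a unique solution, and there is a vector $q$ such that*
$$x^+=\sqrt{\frac xs}\,\big(\sqrt u+q\big),\qquad s^+=\sqrt{\frac sx}\,\big(\sqrt u-q\big),\qquad \|q\|\le\|\sqrt u-\sqrt{xs}\|.$$
*In particular, $x^+s^+=u-q^2$, and $(x^+,y^+,s^+)\in\mathcal F^0$ if $\|q\|^2<\min u$.*

**Proof.** The first two equations of (4) preserve the linear constraints and give $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$. In the homogeneous system we also have $\Delta s=-s\Delta x/x$. This forces $\Delta x=\Delta s=0$, and then $\Delta y=0$ by the rank assumption. So the square system (4) is nonsingular.

Put $d=\sqrt{x/s}$ and $p=\sqrt u-\sqrt{xs}$. The third equation reads $\Delta x/d+d\Delta s=2p$. Hence $\Delta x=d(p+q)$ and $\Delta s=(p-q)/d$ for some $q$, and
$$\|p\|^2-\|q\|^2=\Delta x^T\Delta s\ge0.$$
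Adding $x=d\sqrt{xs}$ to $\Delta x$ and $s=\sqrt{xs}/d$ to $\Delta s$ gives the formulas. $\square$

The next lemma shows that the iterates stay just below their targets. We ignore the stopping test here, so that the sequence is infinite.

**Lemma 2.** *For every $k\ge0$, we have $(x^k,y^k,s^k)\in\mathcal F^0$ and*
$$x^ks^k\le u^k,\qquad \|u^k-x^ks^k\|\le\tfrac14\rho_k\mu.$$

**Proof.** For $k=0$ we have $x^0s^0=u^0$. Assume the claim for $k$, and put $a=\frac34\rho_k\mu$. By (2) and (1),
$$\|u^{k+1}-u^k\|=\theta\rho_k\,\|cc+(1-\rho_k-\rho_{k+1})w^0\|\le2\theta\rho_kW\le\tfrac12\rho_k\mu.$$
Therefore $\|u^{k+1}-x^ks^k\|\le a$.

Since $\theta\le\frac14$, we have $a\le\rho_{k+1}\mu$. By (3) and the induction hypothesis, all entries of $u^{k+1}$ and $x^ks^k$ are thus at least $a$. So the vector $q$ of Lemma 1 satisfies
$$\|q\|^2\le\big\|\sqrt{u^{k+1}}-\sqrt{x^ks^k}\big\|^2=\left\|\frac{u^{k+1}-x^ks^k}{\sqrt{u^{k+1}}+\sqrt{x^ks^k}}\right\|^2\le\frac{a^2}{4a}\le\tfrac14\rho_{k+1}\mu. \tag{7}$$
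This is less than $\min u^{k+1}$, so the new iterate lies in $\mathcal F^0$. Its error $u^{k+1}-x^{k+1}s^{k+1}=q^2$ is nonnegative and has norm at most $\|q\|^2\le\frac14\rho_{k+1}\mu$. $\square$

## 5. Iteration Bound

It remains to estimate the quantity in the stopping test.

**Theorem 1.** *Let $(x^0,y^0,s^0)\in\mathcal F^0$, $w^0\ge cc$ and $\varepsilon>0$, and let $\theta,\tau$ be given by (1). Then all iterates are strictly feasible, and $\delta\le\tau$ holds before and after each step. The algorithm returns an $\varepsilon$-approximate solution after at most*
$$\left\lceil\frac{8(\mu+W)}{\mu}\log\frac{\kappa W}{\varepsilon}\right\rceil \tag{8}$$
*iterations, where $\kappa=\max\{1,(\sqrt2-1)/\sqrt\mu\}$. In particular, if $\mu\ge3-2\sqrt2$, then $\kappa=1$ and the number of iterations is at most $N$.*

**Proof.** Lemma 2 gives strict feasibility. Together with (3), it shows that $z=x^ks^k/\rho_k$ satisfies
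$$\tfrac34\mu e\le z\le2w^0. \tag{9}$$
By (5), the condition $\delta\le\tau$ before a step follows from (7). After a step it follows from
$$\big\|\sqrt{u^k}-\sqrt{x^ks^k}\big\|^2\le\frac{(\rho_k\mu/4)^2}{3\rho_k\mu}<\tfrac12\rho_k\mu. \tag{10}$$

Using (9), $w^0\ge\mu e$ and $(\sqrt{w^0}-2\sqrt z)^2\ge0$, we get
$$\sqrt z-\sqrt{w^0}\le(\sqrt2-1)\sqrt{w^0}\le\kappa w^0,\qquad \sqrt{w^0}-\sqrt z\le\frac{w^0}{4\sqrt z}\le\frac{w^0}{2\sqrt{3\mu}}\le\kappa w^0.$$
Hence $\|\sqrt{w^k}-\sqrt{x^ks^k}\|\le\kappa W\sqrt{\rho_k}$. Since also $\|w^k\|=\rho_kW$,
$$E_k\le\kappa W\sqrt{\rho_k}\le\kappa W\exp(-k\theta/2). \tag{11}$$
This is at most $\varepsilon$ once $k\ge\frac2\theta\log(\kappa W/\varepsilon)$, which proves (8). The last assertion holds because $(\sqrt2-1)^2=3-2\sqrt2$ and the maximum in (6) is at least $W$. $\square$

This completes the proof of the main result. Much of the original statement also survives below the threshold.

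**Corollary 1.** *Under the assumptions of Theorem 1, and for any $\mu>0$, at most $N$ iterations are needed in each of the following cases:*

1. *The accuracy satisfies $\varepsilon\le W\kappa^{-2/\theta}$.*
2. *The inequality $\|\sqrt{u^k}-\sqrt{w^k}\|\le R\sqrt{\rho_k}$, which [9] obtains by approximation, is true for $k=N$.*
3. *The stopping test uses $\|w^k-x^ks^k\|$ in place of $\|\sqrt{w^k}-\sqrt{x^ks^k}\|$.*

**Proof.** In case 1, the inequality $\log(1-\theta)\le-\theta-\theta^2/2$ gives $\sqrt{\rho_N}\le(\varepsilon/W)^{1+\theta/2}\le\varepsilon/(\kappa W)$, and (11) applies.

In case 2, (10) and the triangle inequality give $E_N\le\max\{\sqrt{\mu/2}+R,W\}\sqrt{\rho_N}\le\varepsilon$.

In case 3, (9) gives $\|w^N-x^Ns^N\|\le\|w^N\|=\rho_NW\le\varepsilon$. $\square$

## 6. Examples

The starting points listed for the three test problems of [9] have $\mu\approx0.236$, $0.417$ and $6.28$, so $\kappa=1$ for each of them.

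Small $\mu$ behaves differently because the two terms of $E_k$ scale differently. Multiplying $xs$ and $w$ by $\sigma$ multiplies the first term by $\sqrt\sigma$ and the second by $\sigma$. The following examples show that neither the threshold $3-2\sqrt2$ nor, below it, the factor $\kappa$ can be lowered.

**Proposition 1.** *Let $0<\mu<3-2\sqrt2$ and $1\le\beta<(\sqrt2-1)/\sqrt\mu$. There is an instance with $\min cc=\mu$, $w^0>cc$ and $0<\varepsilon<W$ on which the algorithm takes more than*
$$K=\left\lceil\frac2\theta\log\frac{\beta W}{\varepsilon}\right\rceil$$
*iterations, and on which $K\ge N$. In particular, the bound (6) fails on this instance.*

**Proof.** By continuity, we can fix $\lambda>1$ close to $1$ and $\eta\in(0,1)$ close to $0$ such that
$$g:=\sqrt{1+(1-\eta)\lambda}-\sqrt\lambda>\beta\lambda\sqrt\mu.$$
Take $A=e^T$, $b=n$, $Q=\mu I$, $c=0$ and $(x^0,y^0,s^0)=(e,0,\mu e)\in\mathcal F^0$. Let $w^0=\lambda\mu e$, so that $W=\lambda\mu\sqrt n$, and let $\varepsilon=\eta W$.

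For $n\ge1/(2\mu)$ we have
$$\sqrt{\mu/2}+R\le\sqrt{\mu/2}+(\lambda-1)\mu\sqrt n\le W,$$
and hence $K\ge N$. As $n\to\infty$, we have $\theta\to0$ and therefore $\sqrt{\rho_K}\to\eta/\beta$.

Let $n>1/g^2$, and suppose that the algorithm stops at some $k\le K$. Then $\|w^k\|\le\varepsilon$, so $\rho_K\le\rho_k\le\eta$. By (2), every entry of $\sqrt{u^k}-\sqrt{w^k}$ is at least $g\sqrt{\rho_k\mu}$. With (10), this yields
$$1\ge\frac{\|\sqrt{w^k}-\sqrt{x^ks^k}\|}{\varepsilon}\ge\frac{\sqrt{\rho_K\mu}\,(g\sqrt n-1)}{\eta\lambda\mu\sqrt n}.$$
The right-hand side does not depend on $k$ and tends to $g/(\beta\lambda\sqrt\mu)>1$. This is a contradiction for large $n$. $\square$

## 7. Concluding Remarks

The convergence of the method of [9] rests on two facts. A full step misses its target by the square of a short vector, and the target moves by at most $\rho_k\mu/2$ per iteration. Together they keep the error within $\rho_k\mu/4$. This gives the iteration bound of [9] for $\min cc\ge3-2\sqrt2$, and the corrected bound (8) for every strictly feasible start with $w^0\ge cc$.
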